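# Rotation Helps: Code Placement Changes the Capacity of Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storage systems often rotate the coordinates of their code over the nodes from one stripe to the next. We ask whether this affects the capacity of private information retrieval (PIR) from noncolluding nodes. For direct sums of MDS-PIR capacity-achieving codes it does not. In general it does: over every finite field, there are linear codes of arbitrarily large minimum distance whose asymptotic (many-file) PIR capacity is arbitrarily close to $0$ with a fixed placement and arbitrarily close to $1$ under rotation. We also determine the largest possible gain in asymptotic capacity among codes of minimum distance at least two. Its supremum is $\max_{1\le s\le k}k(s+1)/(k+s^2)\sim\sqrt k/2$ for codes of dimension $k$, and it is $T$ when $T$ placements are used. All converse bounds cover nonlinear protocols.

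## I. Introduction

Private information retrieval (PIR), introduced by Chor *et al.* [1], lets a user download a file from several nodes while hiding from each node which file it is. The best ratio of file size to download is the PIR capacity. For noncolluding nodes, it was found by Sun and Jafar [2] for replicated storage, and by Banawan and Ulukus [3] for storage with a maximum distance separable (MDS) code.

Kumar *et al.* [4] identified a larger class of linear codes that reach the rate of [3], the *MDS-PIR capacity-achieving* codes. Lin *et al.* [5], [6] proved that this rate is their capacity. For codes outside the class, they pointed out that a protocol cannot in general be made symmetric, and they obtained better rates by loading the nodes unequally.

In these works, each node stores the same code coordinate in every stripe. The usual remedy for unequal loads is to rotate the coordinates from stripe to stripe, as in RAID 5 [7]. Any protocol can then be run separately on each rotation, which balances the load and preserves the rate. Cyclic shifts are used for space sharing of this kind in, e.g., [8]. We ask whether space sharing is optimal: *does the PIR capacity depend only on the code, or also on how it is placed?*

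In this paper, we first prove an upper bound valid for all placements. It shows that placement is irrelevant for the direct sums served by Protocol B of [5]. We then show that placement matters for the $[9,5]$ code of [5], where exchanging two pairs of coordinates in half of the stripes raises the asymptotic capacity from $5/13$ to at least $2/5$. Our main results, Theorems 3 and 4, show that rotation can take the asymptotic capacity from almost $0$ to almost $1$. They also give the exact supremum of the gain, both for each dimension and for each number of placements. To our knowledge, no gain from placement was previously known.

The closest earlier result is that of Sun and Tian [9], who exceed the rate of [3] by encoding different files jointly. Here the code is unchanged, and every stripe of every file is encoded separately. Our protocols align the interference of different stripes. This idea is known from parallel interference channels [10] and from node repair with stripe-dependent coefficients [11]. We also use codes with many disjoint parity checks through a coordinate, as in [12], but we apply them to the responses rather than to the stored data.

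## II. Preliminaries and System Model

### A. Notation and Definitions

Let $\mathbb N_a=\{1,\dots,a\}$ and $\mathbb F=\mathrm{GF}(q)$. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in $q$-ary units. Storage codes are linear over $\mathbb F$ and have no identically zero coordinate. An *information set* of an $[n,k]$ code is a set of $k$ coordinates that determines the codeword. The *ratio* of a nonzero subcode is its dimension divided by the size of its support. SPC stands for single parity-check.

### B. System Model

There are $n$ nodes and $f$ independent, uniformly distributed files $X^{(1)},\dots,X^{(f)}$. Each file consists of $\beta$ stripes of $k$ symbols, and each stripe is encoded with an $[n,k]$ code $\mathcal C$.

**Definition 1.** A *placement scheme* is a list $\Pi=(\pi_1,\dots,\pi_T)$ of permutations of the coordinates, called *placements*. Every file has $\beta/T$ stripes of each *type* $t\in\mathbb N_T$. Coordinate $a$ of a stripe of type $t$ is stored on node $\pi_t(a)$.

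The case $T=1$, with the identity permutation, is the *fixed placement* of [5]. *Rotation*, denoted by $\Pi_{\rm rot}$, identifies coordinates and nodes with $\mathbb Z_n$ and uses the $n$ shifts $a\mapsto a+g$.

### C. Privacy Model

The user draws queries $Q=(Q_1,\dots,Q_n)$ independently of the files. Node $l$ returns a response $A_l$, which is an arbitrary function of $Q_l$ and its stored symbols. We write $A=(A_1,\dots,A_n)$ and $A_{\mathcal S}=(A_l)_{l\in\mathcal S}$.

Privacy requires that the distribution of each $Q_l$ does not depend on the requested index $m$. Recovery requires $\mathsf H(X^{(m)}\mid A,Q)=0$. For any function $Z$ of the files, $\mathsf H(A_l\mid Q,Z)=\mathsf H(A_l\mid Q_l,Z)$. Hence

$$\mathsf H(A_l\mid Q,Z)\ \text{ is the same for all requests.}\tag{1}$$

### D. PIR Rate and Capacity

The rate of a protocol is $\beta k/\mathsf D$, where $\mathsf D\ge\sum_l\mathsf H(A_l\mid Q)$ is the expected number of downloaded symbols. The capacity $\mathsf C_f(\mathcal C,\Pi)$ is the supremum of the rate over all $\beta$ and all protocols. It is nonincreasing in $f$, and its limit is the asymptotic capacity $\mathsf C_\infty(\mathcal C,\Pi)$. We omit $\Pi$ for the fixed placement.

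Serving the types separately gives $\mathsf C_f(\mathcal C,\Pi)\ge\mathsf C_f(\mathcal C)$. For codes of minimum distance at least two, $\mathsf C_\infty(\mathcal C)>0$ by (2) below, and we define the *gain*

$$\mathsf G(\mathcal C,\Pi)=\mathsf C_\infty(\mathcal C,\Pi)/\mathsf C_\infty(\mathcal C).$$

### E. MDS-PIR Capacity-Achieving Codes and Layers

A *PIR achievable rate matrix* is a binary $\nu\times n$ matrix in which every column has weight $\kappa$ and the support of every row contains an information set. Given such a matrix, Protocol A achieves the asymptotic rate $1-\kappa/\nu$ [5, Thm. 4]. The code is *MDS-PIR capacity-achieving* if such a matrix exists with $\kappa/\nu=k/n$. In that case, no subcode has ratio above $k/n$ [5, Thm. 2].

We use the following decomposition, known as the principal partition [13] or the Harder–Narasimhan filtration [14]. Choose a subcode of largest ratio. Let $\mathcal E_1$ be its support, and let $\mathcal D_1$ be the subcode restricted to $\mathcal E_1$. By maximality, the subcode contains every codeword supported in $\mathcal E_1$. Delete the coordinates $\mathcal E_1$ and repeat with the punctured code.

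This yields *layers* $\mathcal D_1,\dots,\mathcal D_P$, where $\mathcal D_p$ is an $[n_p,k_p]$ code on $\mathcal E_p$ and $\sum_pk_p=k$. Put $\rho_p=k_p/n_p$. The layers have three properties.

- **(L1)** $\rho_1\ge\dots\ge\rho_P$. Indeed, the ratio $(k_p+k_{p+1})/(n_p+n_{p+1})$ was available at step $p$, so it is at most $\rho_p$.
- **(L2)** In a uniform codeword, given the symbols in $\mathcal E_{p+1}\cup\dots\cup\mathcal E_P$, the symbols in $\mathcal E_p$ are uniform on a coset of $\mathcal D_p$. In particular, each of them is uniform on $\mathbb F$.
- **(L3)** Some rational distribution on the information sets of $\mathcal D_p$ contains each coordinate of $\mathcal E_p$ with probability $\rho_p$.

For (L3), we use Edmonds' theorem [15]: the convex hull of the indicator vectors of the bases of a matroid on $\mathcal E$ consists of the vectors $x\ge0$ with $x(\mathcal E)=\operatorname{rk}\mathcal E$ and $x(\mathcal S)\le\operatorname{rk}\mathcal S$ for all $\mathcal S$. The words of $\mathcal D_p$ that vanish on $\mathcal S$ form a subcode of dimension $k_p-\operatorname{rk}\mathcal S\le\rho_p(n_p-|\mathcal S|)$. Hence the constant vector $\rho_p$ satisfies these conditions.

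A union of information sets, one from each layer, is an information set of $\mathcal C$. Listing such unions as rows according to (L3), and adding ones to the lighter columns, gives a PIR achievable rate matrix with $\kappa/\nu=\rho_1$. Thus

$$\mathsf C_\infty(\mathcal C)\ge1-\rho_1.\tag{2}$$

If $\mathcal C$ has minimum distance at least two, then $n_1\ge k_1+1$, so $1-\rho_1\ge1/(k_1+1)$.

## III. An Upper Bound for All Placements

The following theorem extends the converse in [5, Thm. 3], which is the case of one layer and a fixed placement.

**Theorem 1.** For every code $\mathcal C$, every placement scheme $\Pi$, and every $f$,

$$\mathsf C_f(\mathcal C,\Pi)\le\Biggl(\sum_{p=1}^P\frac{k_p}{k}\bigl(1+\rho_p+\dots+\rho_p^{f-1}\bigr)\Biggr)^{-1}.\tag{3}$$

*Proof:* See Appendix A. ∎

**Corollary 1.** If $\mathcal C$ is a direct sum of MDS-PIR capacity-achieving codes, then equality holds in (3) for every $\Pi$ and every $f$.

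*Proof:* The dimension of the subcode supported in a given set is the sum of the corresponding dimensions in the summands. No subcode of a summand has ratio above the rate of that summand. Hence the summands, in order of decreasing rate, can be taken as the layers. The right side of (3) is then the rate of Protocol B [5, Thm. 5], which can be run on each type. ∎

**Corollary 2.** If $\mathcal C$ has dimension $k$ and minimum distance at least two, and $\Pi$ consists of $T$ placements, then

$$\mathsf G(\mathcal C,\Pi)\le\min\{T,\Gamma_k\},\qquad\text{where }\ \Gamma_k=\max_{s\in\mathbb N_k}\frac{k(s+1)}{k+s^2}.$$

*Proof:* Setting the stripes of all types but one to zero turns a protocol for $\Pi$ into a protocol for the fixed placement, with the same download and $\beta/T$ stripes. This gives the bound $T$.

Next, (3) implies $k/\mathsf C_\infty(\mathcal C,\Pi)\ge k_1/(1-\rho_1)+k-k_1$. Together with (2) and $1-\rho_1\ge1/(k_1+1)$, this gives

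$$\mathsf G(\mathcal C,\Pi)\le\frac{k}{k_1+(k-k_1)(1-\rho_1)}\le\frac{k(k_1+1)}{k+k_1^2}.\qquad∎$$

Maximizing over real $s$ gives $\Gamma_k\le(1+\sqrt{k+1})/2$, and taking $s=\lfloor\sqrt k\rfloor$ shows that $\Gamma_k\sim\sqrt k/2$.

## IV. Rotation Helps: Protocols That Combine Placements

In this section, we show that each of the two bounds in Corollary 2 is tight. Our protocols consist of independent *rounds*, all sent at once, which use the masking technique of [1], [4], [16].

In a round, the user draws for each type $t$ a uniform vector $\mathbf u_t$, with one entry for each stripe of type $t$ of each file. The corresponding linear combination of the stored codewords is again a codeword of $\mathcal C$, which we call the *mask* of type $t$. Every node receives $\mathbf u_1,\dots,\mathbf u_T$ and computes its own coordinate of each mask. It then returns linear combinations of these values that are fixed in advance.

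To *mark* node $l$ in type $t$, the user adds the unit vector of a desired stripe to the copy of $\mathbf u_t$ sent to node $l$. The value computed by the node then increases by the symbol that it stores for that stripe. Each node sees uniform vectors whatever the marks are, so all such protocols are private. Their rates do not depend on $f$.

### A. Space Sharing Is Not Optimal in General

**Example 1.** The binary $[9,5]$ code of [5, Ex. 3] has the codewords

$$(x_1,\ x_2,\ x_3,\ x_4,\ x_5,\ x_4+x_5,\ x_3+x_5,\ x_3+x_4+x_5,\ x_1+x_2+x_4+x_5).$$

Protocol C of [5] has rate $5/14$. With the fixed placement, two rounds do slightly better.

1. All nine nodes respond, and nodes $2,3,4,5$ are marked. The other nodes form an information set, so the user learns the mask, and hence $x_2,\dots,x_5$.
2. Nodes $1,2,6,9$ respond, and node $1$ is marked. Their mask values sum to zero, so the user learns $x_1$.

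The rate is $5/13$. Appendix B proves that $\mathsf C_\infty(\mathcal C)=5/13$.

Now store half of the stripes with the placement $(1\;4)(2\;5)$. Let $a_l$ and $a'_l$ be the mask values of the two types at node $l$. They satisfy

$$\begin{aligned}a_1+a_2+a_6+a_9&=0,& a_4+a_5+a_6&=0,\\ a'_4+a'_5+a'_6+a'_9&=0,& a'_1+a'_2+a'_6&=0.\end{aligned}$$

Keep the first round for each type, but merge the two second rounds. Each node $l\in\{1,2,4,5,6\}$ returns $B_l=a_l+a_l'$, and node $9$ returns $a_9$ and $a_9'$. Without marks,

$$B_1+B_2+B_6+a_9=0\quad\text{and}\quad B_4+B_5+B_6+a'_9=0.$$

Mark node $1$ in the first type and node $4$ in the second. The two sums then equal the symbols $x_1$ of the two desired stripes. The rate is $10/(9+9+7)=2/5>5/13$.

In this example, node $6$ only cancels interference in the second round, and one response from it serves both types. We now construct codes for which such responses make up most of the download.

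### B. Coupled Codes With a Fixed Placement

**Definition 2.** Split the coordinates into an *upper* set $\mathcal U$ of size $s+r$ and a *lower* set $\mathcal L$. Let $\mathbf M$ be an $r\times(s+r)$ matrix of rank $r$. Let $\mathcal B$ be a code on $\mathcal L$ that is a direct sum of $b$ codes, called *blocks*. Let $v:\mathcal B\to\mathbb F^r$ be a linear map whose restriction to each block is onto. The *coupled code* is

$$\mathcal C=\{(\mathbf x,\mathbf y):\ \mathbf y\in\mathcal B,\ \mathbf M\mathbf x=v(\mathbf y)\}.$$

Its dimension is $k=s+\dim\mathcal B$.

**Proposition 1.** A coupled code satisfies $\mathsf C_\infty(\mathcal C)\le k/(k+bs)$. If $r=1$ and $\mathbf M=(1,\dots,1)$, then $\mathsf C_\infty(\mathcal C)\le k/(k+bs+s^2)$.

*Proof:* See Appendix B. ∎

Thus, with a fixed placement, each of the $s$ upper information symbols costs a response from every block.

### C. Protocol R: A Protocol for Rotation

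Under rotation, the lower nodes of one type are upper nodes of other types. They can therefore add their contribution to responses that they send anyway.

Identify the coordinates with $\mathbb Z_n$, and suppose that we are given the following.

- A parity-check matrix $\mathbf M=(\mathbf I_r\mid\mathbf M')$ of an $[s+r,s]$ code of minimum distance at least two. Its columns are indexed by a set $\mathcal U\subset\mathbb Z_n$, and the first $r$ columns by $a_1,\dots,a_r$.
- A cyclic $[n,k']$ code $\mathcal K$ with $k'<n$, and words $w_1,\dots,w_b\in\mathcal K$ with $w_i(0)=1$. Let $\mathcal S_i$ be the support of $w_i$ with $0$ removed.

Assume that $|\mathcal S_i|\ge N\ge2$ for all $i$, and that $\mathcal U$ and the $br$ sets $a_j+\mathcal S_i$ are pairwise disjoint.

Take independent symbols $y_{i,j}$, $i\in\mathbb N_b$, $j\in\mathbb N_r$. Repeat $y_{i,j}$ on $a_j+\mathcal S_i$, and repeat $y_{1,1}$ on any unused coordinates outside $\mathcal U$. Block $i$ consists of the coordinates that hold $y_{i,1},\dots,y_{i,r}$, and $v(\mathbf y)_j=\sum_iy_{i,j}$. This defines a coupled code $\mathcal C$ of dimension $k=s+br$.

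**Theorem 2.** For this code and every $f$, the rate

$$\mathsf R=k\left(s(s+r)\frac{n}{n-k'}+br\frac{N}{N-1}\right)^{-1}\tag{4}$$

is achievable under rotation.

*Proof:* Write $(\tilde{\mathbf x}^g,\tilde{\mathbf y}^g)$ for the mask of type $g\in\mathbb Z_n$.

*Upper symbols.* For each $g\in\mathbb Z_n$ and $a\in\mathcal U$, node $a+g$ returns one symbol, which we label with $g$. This symbol is $\tilde x_a^g$ if $a\notin\{a_1,\dots,a_r\}$, and it is

$$\tilde x^g_{a_j}+\sum_{g'\ne g}\sum_{i=1}^bw_i(g-g')\,\tilde y^{g'}_{i,j}\qquad\text{if }a=a_j.$$

The node can compute this sum. Indeed, its coordinate in type $g'$ is $a_j+g-g'$, which lies in $a_j+\mathcal S_i$ whenever $w_i(g-g')\neq0$.

The user applies $\mathbf M$ to the $s+r$ responses labeled $g$. Without marks, entry $j$ of the result is

$$\sigma_j(g)=\sum_{g'\in\mathbb Z_n}\sum_{i=1}^b\tilde y^{g'}_{i,j}\,w_i(g-g'),$$

where the term $g'=g$ comes from $\mathbf M\tilde{\mathbf x}^g=v(\tilde{\mathbf y}^g)$ and $w_i(0)=1$. So $\sigma_j$ is a linear combination of shifts of the $w_i$, and $\sigma_j\in\mathcal K$.

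Let $\mathcal G$ be the complement of an information set of $\mathcal K$, and fix $a\in\mathcal U\setminus\{a_1,\dots,a_r\}$. For every $g\in\mathcal G$, mark node $a+g$ in type $g$. The value $\tilde x^g_a$ occurs in only one response. Hence this mark adds $M_{j,a}$ times the desired symbol to $\sigma_j(g)$ and changes nothing else. The user recovers the unmarked words $\sigma_j$ from the positions outside $\mathcal G$. Since column $a$ of $\mathbf M$ is nonzero, the user obtains one desired symbol for each $g\in\mathcal G$.

Every cyclic shift of $\mathcal G$ is again the complement of an information set, and each $g$ lies in $n-k'$ of the $n$ shifts. Use all $n$ shifts and all $s$ choices of $a$. These $sn$ rounds download $n(s+r)$ symbols each. They retrieve $s$ upper symbols from each of $n-k'$ stripes of each of the $n$ types. The cost per stripe is $s(s+r)n/(n-k')$.

*Lower symbols.* For each type and each $(i,j)$, query $N$ nodes that store $y_{i,j}$. Leave one unmarked, and mark the others with distinct stripes. This retrieves $N-1$ symbols from $N$ responses, so the cost per stripe is $brN/(N-1)$.

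With $\beta=n(n-k')(N-1)$, both phases can be repeated to cover all stripes. The retrieved symbols determine $\mathbf y$ and the $s$ entries of $\mathbf x$ outside $\{a_1,\dots,a_r\}$, and hence the file. ∎

We call this Protocol R. If its second phase uses the same coordinates in every type, then all nodes send the same number of symbols.

**Theorem 3.** Fix any finite field.

1. For every $\varepsilon>0$ and every $d$, there is a code of minimum distance at least $d$ with $\mathsf C_\infty(\mathcal C)\le\varepsilon$ and $\mathsf C_\infty(\mathcal C,\Pi_{\rm rot})\ge1-\varepsilon$.
2. For every $k$, the supremum of $\mathsf G(\mathcal C,\Pi_{\rm rot})$ over codes of dimension $k$ and minimum distance at least two equals $\Gamma_k$. The supremum over all placement schemes is the same.

*Proof:* Given $\mathbf M$, $b$, and $N>b$, choose pairwise coprime integers $m_1,\dots,m_b>N$. Put

$$n=(s+r)m_1\cdots m_b,\qquad\mathcal U=\{0,\dots,s+r-1\}.$$

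Let $w_i$ be the indicator of the subgroup of order $m_i$ in $\mathbb Z_n$, and let $\mathcal K$ be spanned by all shifts of the $w_i$. These subgroups meet pairwise only in $0$ and consist of multiples of $s+r$, so the disjointness assumption holds. Since $w_i$ has $n/m_i$ distinct shifts, $k'\le bn/N$. Therefore (4) satisfies

$$\mathsf R\to\frac{s+br}{s(s+r)+br}\qquad\text{as }N\to\infty.\tag{5}$$

For part 1, choose $\mathbf M$ so that its kernel has minimum distance at least $\max\{d,2\}$ and $r/s\le\varepsilon/2$. This is possible by the Gilbert–Varshamov bound. Proposition 1 gives $\mathsf C_\infty(\mathcal C)\le k/(bs)=1/b+r/s$. For large $b$, this is at most $\varepsilon$ and the limit in (5) exceeds $1-\varepsilon$. Now take $N\ge d$ large enough. A nonzero codeword either has $\mathbf y\ne0$ and weight at least $N$, or has $\mathbf y=0$ and $\mathbf x\in\ker\mathbf M$. So the minimum distance is at least $d$.

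For part 2, the upper bound is Corollary 2. For $s\in\mathbb N_{k-1}$, take $r=1$, $\mathbf M=(1,\dots,1)$, and $b=k-s$. Proposition 1 gives $\mathsf C_\infty(\mathcal C)\le1/(s+1)$, and the limit in (5) is $k/(k+s^2)$. So gains arbitrarily close to $k(s+1)/(k+s^2)$, or larger, occur. The remaining value $s=k$ gives the ratio $1$, which every code attains. ∎

These gains persist if all $n!$ placements are used, because the symmetric group splits into copies of $\Pi_{\rm rot}$ with relabeled nodes. In that scheme, the order of the code coordinates plays no role.

The codes above are very long. The next example gives shorter ones.

**Example 2.** Let $q=2$, $b=2^\alpha$, and $n=b^2+b+1$. The points of the Desarguesian projective plane of order $b$ can be identified with $\mathbb Z_n$ so that the lines are the shifts of one set [17]. The lines span a binary cyclic code of dimension $k'=3^\alpha+1$ [18].

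Let $w_1,\dots,w_b$ be the indicators of $b$ of the $b+1$ lines through $0$, so that $N=b$. Let $\mathcal U$ consist of $a_1=0$ and $s\le b$ further points of the last line, with $r=1$ and $\mathbf M=(1,\dots,1)$.

The SPC code on $\mathcal U$ has ratio $s/(s+1)$, and each further dimension of a subcode needs at least two lower coordinates. Hence $\rho_1=s/(s+1)$. By (2) and Proposition 1, $\mathsf C_\infty(\mathcal C)=1/(s+1)$, so Protocol A is optimal for the fixed placement.

Now let $\alpha\to\infty$. For $s=\alpha$, the fixed-placement capacity tends to $0$ while (4) tends to $1$. For $s=\lfloor\sqrt b\rfloor$, the gain is asymptotic to $\sqrt k/2$, with $n\sim k^2$.

### D. Protocol G: A Protocol for Few Placements

Protocol R uses many placements and codes of low rate. We now show that $T$ placements can be served for almost the price of one, even with codes of high rate. In particular, two placements can almost double the capacity.

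**Theorem 4.** For every finite field and every $T\ge2$, the supremum of $\mathsf G(\mathcal C,\Pi)$ over codes of minimum distance at least two and schemes of $T$ placements equals $T$. It is approached by codes whose rate $k/n$ tends to $1$.

*Proof:* The upper bound is Corollary 2. For the lower bound, fix positive integers $e,\lambda,\mu$.

*The code.* The lower coordinates are the pairs $(\omega,i)\in\{0,\dots,e\}^T\times\mathbb N_\mu$. A *line in direction $t$* is a set of $e+1$ pairs that differ only in $\omega_t$. The blocks are $[e+1,e]$ SPC codes on the $b=\mu(e+1)^{T-1}$ lines in direction $1$. Put

$$v(\mathbf y)_j=\sum_{(\omega,i):\ \omega_1=j}y_{\omega,i},\qquad j\in\mathbb N_e.$$

This map sends each block onto $\mathbb F^e$. The upper set consists of $e$ groups of $\lambda+1$ coordinates, and row $j$ of $\mathbf M$ sums group $j$. Thus $r=e$ and $s=e\lambda$, and the minimum distance is two. Proposition 1 gives

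$$k/\mathsf C_\infty(\mathcal C)\ge be\lambda.$$

*The placements.* Let $\pi_t$ exchange $\omega_1$ and $\omega_t$ and fix $\mathcal U$. A mask of type $t$ then sums to zero on every line of nodes in direction $t$. Entry $j$ of its value under $v$ is its sum over the nodes with $\omega_t=j$.

*The protocol.* Take $\beta=T$. In one round, each lower node returns the sum of its $T$ mask values, and each upper node returns its $T$ mask values separately.

The user adds the responses of the lower nodes with $\omega_t=j$. For every $t'\ne t$, this set of nodes is a union of lines in direction $t'$, so type $t'$ cancels. The result is entry $j$ of $v$ for the mask of type $t$, which equals the sum of that mask over upper group $j$. Hence the user can mark one node of every upper group in every type and recover all the marked symbols.

After $\lambda$ such rounds, the user has $\lambda$ symbols of every upper group in every type. Each of the $be$ lower information symbols of a stripe is then retrieved by a round on the $e+1$ nodes of its block, with one node marked. These symbols determine the file. The download per stripe is

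$$\frac{\lambda b(e+1)}{T}+e\lambda(\lambda+1)+be(e+1).$$

Therefore

$$\mathsf G(\mathcal C,\Pi)\ge\left(\frac{e+1}{eT}+\frac{\lambda+1}{b}+\frac{e+1}{\lambda}\right)^{-1}.$$

Take $\lambda=\mu^{1/3}=e^2$ and let $e\to\infty$. The right side tends to $T$. The code rate is $e(\lambda+b)/\bigl(e(\lambda+1)+(e+1)b\bigr)$, which tends to $1$. ∎

## V. Numerical Results

Table I compares asymptotic rates for five binary codes. The first two are the codes $\mathcal C_1$ and $\mathcal C_2$ of [5, Table III]. The first is covered by Corollary 1. The second is the code of Example 1, whose layers have parameters $[3,2]$ and $[6,3]$. The last three come from Example 2 with $(\alpha,s)=(3,2),(4,3),(5,4)$. Their layers are an SPC code and $b$ repetition codes.

**Table I. Asymptotic PIR rates for fixed and varying placements**

| Code | Protocol A | Capacity, fixed placement | Placements | Achieved rate | Bound (3) |
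|---|---|---|---|---|---|
| $[5,3]$ | 0.3333 | 0.3750 | any | 0.3750 | 0.3750 |
| $[9,5]$ | 0.3333 | 0.3846 | 2 | 0.4000 | 0.4167 |
| $[73,10]$ | 0.3333 | 0.3333 | 73 | 0.5298 | 0.6633 |
| $[273,19]$ | 0.2500 | 0.2500 | 273 | 0.5553 | 0.6544 |
| $[1057,36]$ | 0.2000 | 0.2000 | 1057 | 0.6098 | 0.6790 |

## VI. Conclusion

With noncolluding nodes, the PIR capacity of a storage system depends on the placement of its code as well as on the code itself. Placement has no effect on direct sums of MDS-PIR capacity-achieving codes, but for other codes rotation can raise the asymptotic capacity from almost $0$ to almost $1$. For minimum distance at least two, the supremum of the gain is $\Gamma_k$ in dimension $k$, and $T$ with $T$ placements. We have not determined the capacity of a general code under rotation. It also remains open whether some placement scheme helps every code of minimum distance at least two that Corollary 1 does not cover.

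## Appendix A: Proof of Theorem 1

We apply the file-by-file induction of [2], [3], [6] to all layers at once. For $0\le m\le f$, put

$$W_m=(Q,X^{(m+1)},\dots,X^{(f)}).$$

Let $Z_p$ consist of the code symbols, from all stripes and files, whose code coordinate lies in $\mathcal E_p\cup\dots\cup\mathcal E_P$. Let $Z_{P+1}$ be empty. For $0\le p\le P$, define

$$\phi(m,p)=\sum_l\mathsf H(A_l\mid W_m,Z_{p+1}).$$

By (1), $\phi$ does not depend on the request. Also, $\phi(0,p)=\phi(m,0)=0$ and $\phi(f,P)\le\mathsf D$.

We first show that, for every request and every $p\in\mathbb N_P$,

$$\mathsf I(A;Z_p\mid W_m,Z_{p+1})\ge\rho_p\bigl(\phi(m,p)-\phi(m,p-1)\bigr).\tag{6}$$

Condition throughout on a value of $(W_m,Z_{p+1})$. Number the stripes of the first $m$ files, and let $z_i$ be the part of stripe $i$ in $\mathcal E_p$. By (L2), the $z_i$ are independent, and each is uniform on a coset of $\mathcal D_p$. Let $z_{i,l}$ be the symbol of $z_i$ stored on node $l$, or a constant if there is none.

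The other unknown symbols of node $l$ lie in layers with index below $p$, and there is at most one in each stripe. By (L2), they are jointly independent of $Z_p$. Using also the independence of the $z_i$, we get

$$\mathsf I(A_l;Z_p)=\mathsf I\bigl(A_l;(z_{i,l})_i\bigr)\le\mathsf I\bigl(A;(z_{i,l})_i\bigr)\le\sum_i\mathsf I(A;z_{i,l}\mid z_1,\dots,z_{i-1}).$$

Fix $i$. The symbols of $z_i$ in an information set of $\mathcal D_p$ are independent, so their terms in the last sum add up to at most $\mathsf I(A;z_i\mid z_1,\dots,z_{i-1})$. Averaging over the distribution in (L3) gives

$$\rho_p\sum_l\mathsf I(A;z_{i,l}\mid z_1,\dots,z_{i-1})\le\mathsf I(A;z_i\mid z_1,\dots,z_{i-1}).$$

Summing over $i$ yields $\rho_p\sum_l\mathsf I(A_l;Z_p)\le\mathsf I(A;Z_p)$. Averaging over the conditioning proves (6).

Now let file $m$ be requested. By recovery, the chain rule, and (6),

$$\begin{aligned}\phi(m,p)&\ge\mathsf H(A\mid W_m,Z_{p+1})\\&=\beta\sum_{j\le p}k_j+\mathsf H(A\mid W_{m-1},Z_{p+1})\\&\ge\beta\sum_{j\le p}k_j+\sum_{j\le p}\rho_j\bigl(\phi(m-1,j)-\phi(m-1,j-1)\bigr).\end{aligned}$$

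The last sum equals $\rho_p\phi(m-1,p)+\sum_{j<p}(\rho_j-\rho_{j+1})\phi(m-1,j)$. Its coefficients are nonnegative by (L1), so lower bounds on the $\phi(m-1,j)$ may be substituted. Induction on $m$ gives

$$\phi(m,p)\ge\beta\sum_{j\le p}k_j\bigl(1+\rho_j+\dots+\rho_j^{m-1}\bigr).$$

The case $(m,p)=(f,P)$ is (3). ∎

## Appendix B: Converse Bounds for the Fixed Placement

Consider any protocol for a coupled code with the fixed placement. Define $W_m$ as in Appendix A, and put $\delta=\mathsf D/f$.

By (1), $\mathsf H(A_l\mid W_m)$ does not depend on the request. It is nondecreasing in $m$, it vanishes at $m=0$, and its sum over $l$ is at most $\mathsf D$. Hence there is an $m\in\mathbb N_f$ with

$$\sum_l\bigl(\mathsf H(A_l\mid W_m)-\mathsf H(A_l\mid W_{m-1})\bigr)\le\delta,\tag{7}$$

where every summand is nonnegative. Let this file $m$ be requested, and put

$$W=W_{m-1},\qquad h_l=\mathsf H(A_l\mid W),\qquad h_{\mathcal S}=\sum_{l\in\mathcal S}h_l,\qquad h=h_{\mathcal U}+h_{\mathcal L}\le\mathsf D.$$

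Let $Y_l$ be the content of node $l$ for the first $m-1$ files, and let $V$ collect the values of $v$ on the stripes of these files. Define

$$J=\mathsf I(A_{\mathcal U};A_{\mathcal L}\mid W),\qquad J'=\mathsf I(V;A_{\mathcal L}\mid W).$$

We establish four relations.

First, (7) and recovery give $h+\delta\ge\mathsf H(A\mid W_m)=k\beta+\mathsf H(A\mid W)$. That is,

$$h+\delta\ge k\beta+\mathsf H(A_{\mathcal L}\mid W)+\mathsf H(A_{\mathcal U}\mid A_{\mathcal L},W).\tag{8}$$

Second, since $v$ is onto, the upper part of a uniform codeword is uniform on $\mathbb F^{s+r}$. So the upper responses are independent given $W$, and

$$\mathsf H(A_{\mathcal U}\mid A_{\mathcal L},W)=h_{\mathcal U}-J.\tag{9}$$

Third, the lower nodes leave $s\beta$ symbols of $X^{(m)}$ undetermined. By (7), recovery, and (9),

$$h_{\mathcal U}+\delta\ge\mathsf H(A_{\mathcal U}\mid A_{\mathcal L},W_m)=\mathsf H(X^{(m)}\mid A_{\mathcal L},W_m)+h_{\mathcal U}-J\ge s\beta+h_{\mathcal U}-J.$$

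Moreover, $Y_{\mathcal U}$ and $Y_{\mathcal L}$ are independent given $(V,W)$, so $J\le J'$ by data processing. Thus

$$J'\ge J\ge s\beta-\delta.\tag{10}$$

Fourth, suppose that $r=1$ and $\mathbf M=(1,\dots,1)$. Then any $s$ upper nodes and $Y_{\mathcal L}$ are mutually independent given $W$. Averaging over the omitted upper node, and then using (9), gives

$$\mathsf H(A_{\mathcal U}\mid A_{\mathcal L},W)\ge\frac{s}{s+1}h_{\mathcal U}\qquad\text{and}\qquad h_{\mathcal U}\ge(s+1)J.\tag{11}$$

### A. Proof of Proposition 1

Let $\mathcal L_i$ be the coordinate set of block $i$, and let $Y'$ be the content of the other blocks for the first $m-1$ files. Since $v$ is onto on block $i$, $V$ is independent of $(Y',W)$. Hence

$$J'\le\mathsf I(V;A_{\mathcal L_i},Y'\mid W)=\mathsf I(V;A_{\mathcal L_i}\mid Y',W)\le\mathsf H(A_{\mathcal L_i}\mid W).$$

The blocks are independent given $W$, so $\mathsf H(A_{\mathcal L}\mid W)\ge bJ'$. By (8) and (10),

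$$\mathsf D+\delta\ge k\beta+b(s\beta-\delta).$$

If $r=1$ and $\mathbf M=(1,\dots,1)$, then (11) adds $s(s\beta-\delta)$ to the right side. Substituting $\delta=\mathsf D/f$ gives rate bounds that do not depend on $\beta$. Letting $f\to\infty$ proves both claims. ∎

### B. Converse for Example 1

The code is coupled, with $\mathcal U=\{1,2,9\}$, $s=2$, $r=b=1$, and $v$ equal to coordinate $6$. Each of the pairs

$$\{4,3\},\quad\{3,5\},\quad\{5,8\},\quad\{8,7\},\quad\{7,4\}$$

is linearly independent together with coordinate $6$. For each such pair $\{l,l'\}$,

$$\mathsf H(A_{\mathcal L}\mid W)=J'+\mathsf H(A_{\mathcal L}\mid V,W)\ge J'+h_l+h_{l'}.$$

Also $h_6\le J'$, because $A_6$ is a function of $(V,W)$. Summing over the five pairs gives

$$5\,\mathsf H(A_{\mathcal L}\mid W)\ge5J'+2(h_{\mathcal L}-h_6)\ge2h_{\mathcal L}+3J.$$

Substituting this and (11) into (8), we obtain

$$h+\delta\ge5\beta+\tfrac25h_{\mathcal L}+\tfrac35J+\tfrac23h_{\mathcal U}=5\beta+\tfrac25h+\tfrac35J+\tfrac4{15}h_{\mathcal U}\ge5\beta+\tfrac25h+\tfrac75J.$$

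By (10), $J\ge2\beta-\delta$, so $\mathsf D\ge h\ge13\beta-4\mathsf D/f$. Therefore $\mathsf C_\infty(\mathcal C)\le5/13$. ∎
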